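# The Price of Wearing In and Out: Minimax Regret of Primed Bandits against the Optimal Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In the priming model of Agrawal and Tulabandhula (2020), an ad pays only if it has been shown often enough (wear-in), but not too often (wear-out), in the last $N$ rounds. Their regret bound is additive in the priming parameters. When both effects are present, however, it is measured against an even mixture of the two best arms. We determine the regret against the optimal schedule. With $K$ arms, mean wear-in thresholds at most $d$, and horizon $T\ge (K+N+Kd)N^2$, the minimax regret is, up to logarithmic factors,

$$\sqrt{(K+N)T}+\min\Big\{\sqrt{KNT},\ (Kd/N)^{1/3}\,T^{2/3}\Big\}.$$

No additive guarantee is therefore possible. The two effects also interact: neither alone makes $K$ and $N$ multiply in the leading term, but any positive amount of wear-in combined with wear-out eventually does. When all arms share their priming distributions, the long-horizon rate falls back to $\sqrt{(K+N)T}$.

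## 1 INTRODUCTION

An advertiser facing repetition effects has to learn which ad is best and how often to show it. Agrawal and Tulabandhula (2020) model this by censoring an arm's reward unless its number of recent plays lies between a random wear-in threshold $D$ and a random wear-out threshold $Z$. They assume that an arm occupying half of the window is worn in and not yet worn out. For $d=\mathbb E[D]$, they state a regret bound of $\tilde O(K\sqrt T+K^2\sqrt{Nd})$ against the policy that mixes the two best arms evenly. They leave open the characterization of benchmarks and tight lower bounds.

That benchmark fixes the frequency in advance, so the learner only has to find the best ads. Their appendix argues that alternating the two best arms is optimal, but this is false in general (Section 3). We ask what it costs to learn the frequency as well.

The closest results concern rewards that depend on a windowed count. For arbitrary response curves, Malik et al. (2022) prove bounds of $\tilde O(KN\sqrt T)$ and $\tilde\Omega(\sqrt{KNT})$. Their lower bound does not cover priming curves, which are monotone on each side of a known peak. For non-increasing curves, Awasthi et al. (2022) obtain $\tilde O(\sqrt{KNT}+KN^2)$, matched by the classical $\Omega(\sqrt{KT})$ bound only for constant $N$. Malik et al. (2023) obtain $\tilde O(\sqrt{KT}+KN)$ when repeating one arm is optimal, which covers wear-in alone.

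Two related models give different rates. Liu and Jia (2026) show that memory has an additive cost in linear bandits of a given dimension. Here the dimension is $KN$, and their bound is at least $KN\sqrt T$. Tang et al. (2021) find a $T^{2/3}$ rate for Lipschitz responses to discounted histories, measured against fixed allocations. To our knowledge, no earlier lower bound for the priming model has a coefficient of $\sqrt T$ that grows with $N$.

**Our Results and Techniques:** Table 1 lists the rates, all against the optimal schedule and under the half-window assumption.

| Effects | Minimax regret, up to logarithms | Horizon |
|---|---|---|
| Wear-in only (Malik et al., 2023) | $\sqrt{KT}$ | $T\ge KN^2$ |
| Wear-out only [*Theorem 1*] | $\sqrt{KT}+\min\{\sqrt{NT},T^{2/3}\}$ | $T\ge KN^2$ |
| Both, arm-specific laws [*Theorem 2*] | $\sqrt{(K+N)T}+\min\{\sqrt{KNT},(Kd/N)^{1/3}T^{2/3}\}$ | $T\ge(K+N+Kd)N^2$ |
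| Both, shared laws [*Theorem 3*] | $\sqrt{(K+N)T}$ | $T\ge K^2N^2(K+N)$ |

*Table 1: Minimax rates.*

The lower bounds hide a small improvement among many tied choices, as Kleinberg and Leighton (2003) do for posted prices. The difficulty is to tie many schedules while proving that no other schedule beats them. In our main construction, the wear-out of the best arm and the wear-in of the others exactly cancel the best arm's advantage.

The upper bounds use phases, following Auer and Ortner (2010). The new ingredient is that a near-optimal schedule loses only about $d/N$ per round to priming on all arms other than the best. This limits how much of their curves must be learned. We combine it with local-average confidence bands for monotone functions (cf. Dümbgen, 2003) and a minimax design argument adapted from Dudík et al. (2011). The shared case has rank-one means, as in Katariya et al. (2017), although here the entries cannot be sampled freely.

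## 2 PROBLEM DEFINITION

The platform knows the number of arms $K\ge2$, the window $N\ge2$, the horizon $T\ge K$, and a bound $d\in[0,N]$.

**Priming Effect:** In round $t$ the platform plays an arm $J_t$. The *count* $c_t\in[N]$ is the number of plays of $J_t$ in the last $N$ rounds, including round $t$. If $J_t=j$, the user draws fresh independent copies of a reward $R_j\in[0,1]$ with mean $\mu_j$ and of integer thresholds $D_j,Z_j$. The platform observes and earns only

$$X_t=R_j\,\mathbb I[D_j\le c_t\le Z_j].$$

Let $H=\lceil N/2\rceil$. The class $\mathcal C_d$ consists of the instances with

$$0\le D_j\le H\le Z_j\le N,\qquad \mathbb E[D_j]\le d\qquad\text{for all }j.\tag{1}$$

In the subclass $\mathcal S_d$, the laws of $D_j$ and $Z_j$ do not depend on $j$.

*Window convention:* The reward formula of Agrawal and Tulabandhula counts $N+1$ rounds, while their text treats $Z=N$ as the absence of wear-out. We use $N$ for the number of rounds counted. Under either reading, their support assumption implies the one in (1). Both of our hard families satisfy the stricter condition $D_j<N/2<Z_j<N$.

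*Response curves:* The mean reward at a *pair* $x=(j,c)$ is $f(x)=\mu_j\mathbb P(D_j\le c\le Z_j)$. Each arm has two *chains* of pairs:

$$(j,H),(j,H-1),\dots,(j,1)\qquad\text{and}\qquad(j,H+1),\dots,(j,N).$$

Along each chain $f$ is non-increasing and at most $\mu_j=f(j,H)$. Moreover,

$$\sum_{c\le H}\big(\mu_j-f(j,c)\big)\le d.\tag{2}$$

Conversely, any $[0,1]$-valued $f$ of this monotone shape defines a Bernoulli instance. Set $\mathbb P(D_j\le c)=f(j,\max\{c,1\})/\mu_j$ for $0\le c\le H$, and $\mathbb P(Z_j\ge c)=f(j,c)/\mu_j$ for $H\le c\le N$. If $\mu_j=0$, the threshold laws are arbitrary.

*Schedules:* A *schedule* $\pi$ is a two-sided periodic sequence of arms. Let $\nu_\pi(x)$ be the fraction of rounds it spends at pair $x$. Define

$$\rho(\phi)=\sup_\pi\langle\nu_\pi,\phi\rangle,\qquad \rho^*=\rho(f),\qquad \Delta(\pi)=\rho^*-\langle\nu_\pi,f\rangle.$$

We call $\pi$ optimal if $\Delta(\pi)=0$.

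**Goal:** The regret is

$$R_T=\max_{j_1,\dots,j_T}\sum_{t=1}^T f(j_t,c_t)-\mathbb E\sum_{t=1}^TX_t,$$

where each sequence generates its own counts. We write $R^*(\mathcal C)$ for the minimax regret over a class $\mathcal C$. Throughout, $c_0$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $\tilde O$ hides powers of $\log T$. In the analysis we label the arms so that $\mu_1\ge\mu_2\ge\cdots$.

## 3 WEAR-OUT EFFECT

We begin with $d=0$, but describe the benchmark for general $d$ because Section 4 needs it.

**Benchmark Policy:** Alternating arms 1 and 2 gives count $H$ in every round, so $\rho^*\ge(\mu_1+\mu_2)/2$. This can be far from optimal. Take $N\ge3$, $\mu=(1,0)$, $D\equiv1$ and $Z\equiv N-1$. Alternation earns $1/2$ per round, whereas resting arm 1 once every $N$ rounds earns $1-1/N$.

A *pulse* with *leader* $i$ repeats the word $j^{N-\ell}i^u$, where $j\ne i$ and $H\le\ell\le u\le N$. Pulsing is a familiar response to wear-out in marketing models (Naik et al., 1998). Put $h(c)=\mu_1\mathbb P(Z_1\ge c)-\mu_2$, and define

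$$V=\max_{H\le\ell\le u\le N}\frac{\ell h(\ell)+\sum_{c=\ell+1}^uh(c)}{N+u-\ell},\qquad W_j(\pi)=\sum_c\nu_\pi(j,c)\big(\mu_j-f(j,c)\big).\tag{3}$$

Thus $W_j(\pi)$ is the reward per round that arm $j$ loses to priming.

**Lemma 1.** *In $\mathcal C_d$, we have $\rho^*\le\mu_2+V$, and the pulse on arms 1 and 2 attaining $V$ earns at least $\mu_2+V-d/N$. Every schedule satisfies*

$$\sum_{j\ne1}W_j(\pi)\le\Delta(\pi)+d/N.\tag{4}$$

**Outline of the proof:** We charge the benefit of playing arm 1 at a low count to the earlier rounds in which it rested. The charging shows that contiguous rests are the most efficient. Full proofs of all statements are in the Appendix.

In particular, some pulse is exactly optimal when $d=0$. Let

$$\Gamma_0=\sqrt{KT}+\min\{\sqrt{NT},T^{2/3}\}.$$

**Theorem 1.** $\ c_0\Gamma_0-2N\le R^*(\mathcal S_0)\le R^*(\mathcal C_0)\le\tilde O(\Gamma_0+KN)$.

Taking $K=2$ and $T$ a large power of $N$ rules out every bound of the form $\tilde O(\mathrm{poly}(K)\sqrt T+\mathrm{poly}(K,N))$, even with shared laws.

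Both of our lower bounds come from the following structure. Call a Bernoulli instance $f_0$ *$(k,\sigma)$-tied* if it has $k$ disjoint intervals of chains, called *ramps*, such that:

1. Each ramp has at least $N/8$ pairs and avoids the counts $1$ and $H$.
2. On each ramp, $f_0\in[1/4,3/4]$, and consecutive values differ by between $\sigma/N$ and $2\sigma/N$.
3. For every pair $x$ of a ramp, some optimal schedule has $\nu_\pi(x)\ge1/4$ and visits no earlier pair of that ramp.

**Lemma 2.** *Let $f_0$ be $(k,\sigma)$-tied, with $\min\{N/16,(\sigma^2T/k)^{1/3}\}\ge32$. Every algorithm has regret at least*

$$c_0\min\{\sqrt{kNT},\ (k\sigma)^{1/3}T^{2/3}\}-2N$$

*on some instance that differs from $f_0$ on a single ramp and has the same values of $\mu_j$, $\mathbb E[D_j]$ and $\mathbb E[Z_j]$.*

**Outline of the proof:** We flatten a short block of one ramp towards its average. This preserves the first moments and makes one tied schedule strictly better. The learner must then locate the block.

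The bound in Lemma 2 therefore holds even for a platform that is told all these first moments.

**Lemma 3.** *For $N\ge512$, the class $\mathcal S_0$ contains a $(1,1/3)$-tied instance.*

**Outline of the proof:** When the wear-out curve follows the tails of the harmonic series, rests of many different lengths are equally profitable.

## 4 WEAR-IN AND WEAR-OUT EFFECTS

Wear-out forces the best arm to rest, and another arm must fill those rounds. With wear-in, the value of this filler depends on both its identity and its frequency. Let

$$\Gamma_d=\Gamma_0+\min\{\sqrt{KNT},\ (Kd/N)^{1/3}T^{2/3}\}.$$

**Theorem 2.** $\ c_0\Gamma_d-2N\le R^*(\mathcal C_d)\le\tilde O\big(\Gamma_d+\sqrt{(N+Kd)T}+KN\big)$.

**Theorem 3.** $\ c_0\Gamma_0-2N\le R^*(\mathcal S_d)\le\tilde O\big(\sqrt{(K+N)T}+KN(K+N)\big)$.

**Corollary 1.** *The last three rows of Table 1 hold.*

For example, take $K=N$ and $d=1$. The minimax regret is $\tilde\Theta(T^{2/3})$ for $3N^3\le T\le N^6$ and $\tilde\Theta(N\sqrt T)$ afterwards. Removing either effect lowers it to $\tilde\Theta(\sqrt{NT})$. Theorem 3 shows that sharing the laws, which Agrawal and Tulabandhula adopt to simplify their exposition, also changes the rate.

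The lower bound of Theorem 2 needs one more tied instance.

**Lemma 4.** *For $N\ge512$ and $d>0$, the class $\mathcal C_d$ contains a $(K-1,\,d/(4N))$-tied instance.*

**Outline of the proof:** An extra play of arm 1 gains $\sigma$ immediately. It then costs $\sigma/N$ in each of $N$ rounds: through wear-out when arm 1 is played, and through wear-in when the filler is played. The gain and the cost cancel.

For the upper bounds we may assume $T\ge KN$, since otherwise they exceed $T$. Put $L=\lceil\log_2T\rceil$. A *run* of a $\tau$-periodic schedule consists of $N$ warm-up rounds followed by a full period. It supplies exactly $\tau\nu_\pi(x)$ samples of each pair $x$.

> **Algorithm 1.** Start with the confidence band $\underline f=0$, $\overline f=1$. In phase $m=0,1,\dots$:
>
> 1. Set $\eta=2^{-m}$ and take the period $\tau\ge8N/\eta$ specified below.
> 2. Call a $\tau$-periodic schedule *active* if $\langle\nu_\pi,\overline f\rangle\ge\rho(\underline f)-2L\eta$.
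> 3. Run active schedules and intersect the band with new confidence intervals, so that $\langle\nu_\pi,\overline f-\underline f\rangle\le\eta/4$ for every active $\pi$.

For $\mathcal C_d$ we use $\tau=\lceil8N/\eta+CL^3/\eta^2\rceil$, and for $\mathcal S_d$ we use $\tau=\lceil CL(K+N)/\eta\rceil$. The next three lemmas hold on the event that all confidence statements are valid. Claims about accuracy refer to phases completed before the horizon.

**Lemma 5.** *The active set is nonempty, and every active schedule has $\Delta(\pi)\le8L\eta$.*

**Lemma 6.** *In $\mathcal C_d$, step 3 can be carried out with $\tilde O(B(\eta))$ runs, where*

$$B(\eta)=K+\min\{N,1/\eta\}+K\min\{N,\ d/(N\eta)\}.$$

**Outline of the proof:** We bisect a piece of a chain only when the data certify that $f$ drops significantly across it. By (4), active schedules rarely visit pairs at which an arm other than the best has lost much of its reward. The tolerated drop can therefore grow along the chain.

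**Lemma 7.** *In $\mathcal S_d$, step 3 can be carried out with $\tilde O(KN+1/\eta)$ runs.*

**Outline of the proof:** Where it is finite, $\ln f$ is linear in $K+N$ parameters. We fit these by weighted least squares on the pairs with many observed rewards and estimate the other pairs directly.

## 5 CONCLUSION

Against the optimal schedule, wear-out brings $N$ into the coefficient of $\sqrt T$. Adding arm-specific wear-in raises that coefficient from $\sqrt{K+N}$ to $\sqrt{KN}$, after a $T^{2/3}$ regime governed by $\mathbb E[D]$.

Two questions remain. First, our bounds need not match at horizons shorter than those in Table 1. Second, Algorithm 1 searches exponentially many schedules, and we do not know whether its rates can be attained efficiently.

## References

- P. Agrawal and T. Tulabandhula. Learning by repetition: Stochastic multi-armed bandits under priming effect. UAI, 2020.
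- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- P. Auer and R. Ortner. UCB revisited. *Periodica Mathematica Hungarica*, 2010.
- P. Awasthi, K. Bhatia, S. Gollapudi and K. Kollias. Congested bandits: Optimal routing via short-term resets. ICML, 2022.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.
- L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 2003.
- S. Katariya, B. Kveton, C. Szepesvári, C. Vernade and Z. Wen. Stochastic rank-1 bandits. AISTATS, 2017.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Mathematics*, 1960.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve. FOCS, 2003.
- J. Liu and H. Jia. Bellman-centric learning: Near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
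- D. Malik, Y. Li and A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.
- D. Malik, C. Igoe, Y. Li and A. Singh. Weighted tallying bandits: Overcoming intractability via repeated exposure optimality. arXiv:2305.02955, 2023.
- P. Naik, M. Mantrala and A. Sawyer. Planning media schedules in the presence of dynamic advertising quality. *Marketing Science*, 1998.
- W. Tang, C.-J. Ho and Y. Liu. Bandit learning with delayed impact of actions. NeurIPS, 2021.

## A APPENDIX

### A.1 PRELIMINARIES

We use the inequalities of Hoeffding, Chernoff and Pinsker, and the minimax theorem. We also use two standard facts.

- *Bernstein's inequality.* A sum of independent centered variables, bounded by $a$ in absolute value and with total variance $v$, is $O(\sqrt{vL}+aL)$ in absolute value except with probability $O(T^{-4})$.
- *The classical lower bound* (Auer et al., 2002). For $T\ge K$, the minimax regret of $K$-armed Bernoulli bandits is $\Omega(\sqrt{KT})$. These instances belong to $\mathcal S_0$, with $D\equiv0$ and $Z\equiv N$.

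**Lemma 8.** *Let $\phi$ take values in $[0,1]$, and let $\tau\ge1$ be an integer.*

*(i) After any history, the sum of $\phi$ over $\tau$ consecutive rounds is at most $\tau\rho(\phi)+N$.*

*(ii) Some word of length $\tau$ collects at least $\tau\rho(\phi)-N$ after every history.*

*Hence some $\tau$-periodic schedule has $\langle\nu_\pi,\phi\rangle\ge\rho(\phi)-N/\tau$, and the benchmark in $R_T$ is within $N$ of $T\rho^*$.*

*Proof.* From the $N$th letter of a word onwards, the counts do not depend on the history. For (i), compare the word with its periodic repetition. For (ii), every schedule has a segment of length $\tau$ that collects at least $\tau\langle\nu_\pi,\phi\rangle$, and there are only finitely many such words. ∎

A *cell* is an interval of a chain. For $x$ in a cell, let $x^-$ be the prefix of the cell ending at $x$, and $x^+$ the suffix starting at $x$.

**Lemma 9.** *Given $B$ disjoint cells and a finite nonempty set $\Pi$ of schedules, there is a list of $S=O(BL^2)$ members of $\Pi$ with the following property. Suppose each listed $\pi$ supplies at least $\tau\nu_\pi(x)$ samples of each $x$, and $S\tau\le T$. Let $n(A)$ be the number of samples in a set $A$. Then for every $\pi\in\Pi$,*

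$$\sum_x\nu_\pi(x)\Big(\frac1{1+n(x^-)}+\frac1{1+n(x^+)}\Big)\le\frac1\tau,\tag{5}$$

*where $x$ ranges over the cells.*

*Proof.* For distributions $p,q$ on $\Pi$, let $\nu_p,\nu_q$ be the corresponding mixtures, and set

$$\Phi(q,p)=\sum_x\nu_p(x)\Big(\frac1{\nu_q(x^-)+1/T}+\frac1{\nu_q(x^+)+1/T}\Big).$$

Using $a/(s+a)\le\ln((s+a)/s)$ and telescoping within each cell gives $\Phi(p,p)\le G:=2B\ln(1+T)$. The function $\Phi$ is continuous, convex in $q$ and linear in $p$. By the minimax theorem, some $q$ has $\Phi(q,\pi)\le G$ for all $\pi\in\Pi$.

Let $A$ be a prefix or suffix of a cell. Keeping only the terms with $x\in A$ gives $\nu_\pi(A)\le G(\nu_q(A)+1/T)$.

Draw $S=\lceil16G\ln(4KN)\rceil$ schedules independently from $q$, and let $\bar\nu$ be the average of their vectors $\nu_\pi$. If $\nu_q(A)\ge1/T$, each draw has $\nu_\pi(A)\le2G\nu_q(A)$. Chernoff's inequality then gives $\bar\nu(A)\ge\nu_q(A)/2$ except with probability $e^{-S/(16G)}\le1/(4KN)$.

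There are at most $2KN$ sets $A$. So some list satisfies

$$\bar\nu(A)+1/T\ge\tfrac12\big(\nu_q(A)+1/T\big)$$

for all of them, the case $\nu_q(A)<1/T$ being automatic. Since $1+n(A)\ge S\tau(\bar\nu(A)+1/T)$, the left side of (5) is at most $2G/(S\tau)\le1/\tau$. ∎

The condition $S\tau\le T$ holds whenever the list is completed before the horizon.

### A.2 THE OPTIMAL BENCHMARK

**Proof of Lemma 1.** The function $h$ is non-increasing and constant on $[1,H]$, and $V\ge Hh(H)/N\ge0$. Put $p=(h-V)_+$, $p(N+1)=0$ and $\alpha_k=p(k)-p(k+1)\ge0$. For every $\ell\in[N]$,

$$\sum_{k\ge\ell}k\alpha_k=\ell p(\ell)+\sum_{c>\ell}p(c)\le V(N-\ell).\tag{6}$$

The equality is summation by parts, and the inequality is trivial if $p(\ell)=0$. If $p(\ell)>0$ and $\ell\ge H$, let $u$ be the last index with $p(u)>0$. The numerator in (3) is at most $V(N+u-\ell)$, and subtracting $Vu$ gives (6). The case $\ell<H$ follows from $\ell=H$, because $\alpha_k=0$ for $k<H$.

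*Charging.* Fix a schedule. Call a round a *play* if it uses arm 1, and a *rest* otherwise. Let $z$ be the fraction of rounds that are rests, and $F(k)$ the fraction that are plays with count at most $k$. Put $Q_0=0$ and $Q_i=\max_{1\le k\le i}F(k)/k$. We claim that

$$\sum_{i=1}^{N-1}Q_i\le z.\tag{7}$$

Let $k_i$ be the smallest maximizer in $Q_i$, so that $k_i$ is non-decreasing in $i$. A play with count at most $k_i$ has at least $N-i$ rests in its window. For each $i<N$, let every such play charge $1/k_i$ to its $(N-i)$th most recent rest. The total charge per round is the left side of (7).

Fix a charged rest, and consider the last play that charges it, say with index $i$. Every play that charges this rest lies in the window of that last play, so there are at most $k_i$ of them. Each charges it once, with some index $i'\ge i$, and so pays at most $1/k_i$. The rest receives at most 1, which proves (7).

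*Upper bound.* By (6) and (7),

$$\begin{aligned}
\sum_c\nu_\pi(1,c)p(c)&=\sum_k\alpha_kF(k)\le\sum_kk\alpha_kQ_k=\sum_{\ell=1}^N(Q_\ell-Q_{\ell-1})\sum_{k\ge\ell}k\alpha_k\\
&\le V\sum_{i=1}^{N-1}Q_i\le Vz.
\end{aligned}$$

Since $h\le V+p$, it follows that $\sum_c\nu_\pi(1,c)h(c)\le V$. Now $f(1,c)\le\mu_2+h(c)$, and $\mu_j\le\mu_2$ for $j\ne1$. Hence

$$\langle\nu_\pi,f\rangle+\sum_{j\ne1}W_j(\pi)\le\mu_2+V.\tag{8}$$

*Attainment.* In the pulse $2^{N-\ell}1^u$, the $s$th use of arm 1 has count $\max\{s,\ell\}\ge H$. The $s$th use of arm 2 has count $\max\{s,N-u\}$, which lies between $s$ and $H$. By (2), arm 2 loses at most $d$ per period, and the period is $N+u-\ell\ge N$. So the pulse earns at least $\mu_2-d/N$ plus the ratio in (3). Together with (8), this proves all three claims. ∎

### A.3 PROOFS OF THE LOWER BOUNDS

**Proof of Lemma 2.** Set

$$m=\big\lfloor\min\{N/16,(\sigma^2T/k)^{1/3}\}\big\rfloor,\qquad v=\Big\lfloor\frac N{8m}\Big\rfloor,\qquad M=km,\qquad\varepsilon=\frac1{64}\sqrt{\frac MT}.$$

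Then $M\ge32$. Since $N/(8m)\ge2$, we have $v-1\ge N/(24m)$. Since $km^3\le\sigma^2T$, we have $\varepsilon\le\sigma/(64m)$. Therefore $\theta=\varepsilon N/(\sigma(v-1))$ lies in $(0,1]$.

Choose $m$ disjoint blocks of $v$ consecutive pairs in each ramp. For a block $A$, let $a_A$ be the average of $f_0$ on $A$. Define $f_A=(1-\theta)f_0+\theta a_A$ on $A$, and $f_A=f_0$ elsewhere. This preserves monotonicity, the sum along each chain, and the values at counts $1$ and $H$. So it preserves $\mu_j$, $\mathbb E[D_j]$ and $\mathbb E[Z_j]$.

By property 2, no value moves by more than $\varepsilon$, and the value at the last pair of $A$ rises by at least $\varepsilon/2$. Property 3 then gives

$$\rho(f_A)\ge\rho(f_0)+\varepsilon/8.$$

Fix an algorithm, and let $T_A$ be the number of rounds it spends in $A$. Some block has $\mathbb E_0T_A\le T/M$. Bernoulli laws with means in $[1/4,3/4]$ that differ by at most $\varepsilon$ have divergence at most $16\varepsilon^2/3$. The chain rule and Pinsker's inequality give

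$$\mathbb E_AT_A\le\frac TM+T\sqrt{\frac{8\varepsilon^2T}{3M}}\le\frac T{16}.$$

By Lemma 8, the algorithm's expected reward under $f_A$ is at most $T\rho(f_0)+N+\varepsilon\mathbb E_AT_A$, while the benchmark earns at least $T\rho(f_A)-N$. The regret is thus at least

$$\frac{\varepsilon T}{16}-2N=\frac{\sqrt{kmT}}{1024}-2N.$$

Substituting the value of $m$ finishes the proof. ∎

In both constructions, let $b=\lfloor N/2\rfloor+1$ and set $f_0(j,N)=0$ for every arm. The displayed formulas apply to $c<N$.

**Proof of Lemma 3.** Let

$$f_0(1,c)=\frac13\Big(1+\sum_{k=\max\{c,b\}}^{N-1}\frac1k\Big)\in\Big[\frac13,\frac23\Big].$$

Give all other arms mean zero and the same threshold laws as arm 1. This instance is in $\mathcal S_0$. So are its perturbations in Lemma 2, since the zero-mean arms can be given the perturbed law.

Here $h=f_0(1,\cdot)$. The function $p=(h-1/3)_+$ has $k(p(k)-p(k+1))=1/3$ for $b\le k<N$, and no other decrements. By summation by parts, the numerator in (3) is at most

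$$\frac u3+\ell p(\ell)+\sum_{c>\ell}p(c)\le\frac{u+N-\ell}3,$$

with equality throughout when $b\le\ell\le u=N-1$. By Lemma 1, $\rho^*=1/3$ and all these pulses are optimal.

Take the ramp $\{(1,c):b<c<N\}$. It has at least $N/2-2$ pairs, and its decrements $1/(3c)$ lie in $[1/(3N),2/(3N)]$. The pulse with parameters $(\ell,N-1)$ spends a fraction $\ell/(2N-1-\ell)\ge1/3$ of its rounds at $(1,\ell)$, and never uses arm 1 at a smaller count. ∎

**Proof of Lemma 4.** Put $\sigma=d/(4N)\le1/4$, and let

$$f_0(1,c)=\frac12+\sigma-\frac\sigma N(c-b)_+,\qquad f_0(j,c)=\frac12-\frac\sigma N(N-b-c)_+\quad(j\ge2).$$

Then $D_j\le N-b<N/2$ and $\mathbb P(D_j>0)\le\sigma$, so $\mathbb E[D_j]\le d$.

Fix any schedule. Let $x_t$ indicate that arm 1 is used in round $t$, and let $k_t$ be the number of uses of arm 1 in the window ending at $t$. If another arm is used in round $t$, its count is at most $N-k_t$. In either case, the mean reward in round $t$ is at most

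$$\frac12+\sigma x_t-\frac\sigma N(k_t-b).$$

Over a period, $x_t$ and $k_t/N$ have the same average. Hence $\rho^*\le1/2+\sigma b/N$.

For $j\ge2$ and $1\le c\le N-b$, the schedule repeating $1^{N-c}j^c$ visits only $(1,N-c)$ and $(j,c)$. It meets the displayed bound in every round, so it is optimal. It also has $\nu_\pi(j,c)=c/N$.

Take the $K-1$ ramps $\{(j,c):N/4\le c<N-b\}$. Each has at least $N/4-2\ge N/8$ pairs, values in $[3/8,1/2]$, and decrements exactly $\sigma/N$. ∎

**Lower bounds in Theorems 1–3.** Apply Lemma 2 to the instances of Lemmas 3 and 4. If its numerical condition fails, the minimum in its conclusion is $O(\sqrt{KT})$, and the classical bound covers that term. The classical bound also supplies the term $\sqrt{KT}$. Taking the largest of these bounds proves the lower bounds in Theorems 1 and 2. The one in Theorem 3 follows from $\mathcal S_0\subseteq\mathcal S_d$. ∎

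### A.4 PROOFS OF THE UPPER BOUNDS

Samples are collected in batches whose contents are fixed when the batch begins. There are at most $T$ batches. Each uses $O(KN)=O(T)$ confidence statements, and each statement fails with conditional probability $O(T^{-4})$. Failures therefore contribute $O(1)$ to the regret, and we assume that none occurs. If a step is undefined after a failure, the algorithm plays arbitrarily.

**Proof of Lemma 5.** A completed phase $m$ lasts more than $2^m$ rounds, so only phases $m\le L$ begin. Lemma 8 applied to $\underline f$ shows that the active set is nonempty.

Write $w=\overline f-\underline f$. We show by induction that, at the start of phase $m$, every schedule of any period satisfies

$$\langle\nu_\pi,w\rangle\le\eta+\frac m{2L}\Delta(\pi).\tag{9}$$

This holds for $m=0$. Given (9), letting $\Delta(\pi)\to0$ shows that $\rho(\underline f)\ge\rho^*-\eta$. An active schedule therefore has

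$$\Delta(\pi)\le\eta+2L\eta+\langle\nu_\pi,w\rangle\le(2L+2)\eta+\Delta(\pi)/2,$$

and so $\Delta(\pi)\le8L\eta$.

An inactive $\tau$-periodic schedule has $\Delta(\pi)>2L\eta$. By (9), its width is at most $s\Delta(\pi)$, where $s=(m+1)/(2L)\le1$. Step 3 can only shrink widths, so afterwards every $\tau$-periodic schedule satisfies

$$\langle\nu_\pi,w+sf\rangle\le\eta/4+s\rho^*.$$

Lemma 8 applied to $(w+sf)/2$ extends this to all schedules, at an extra cost of $2N/\tau\le\eta/4$. This is (9) for phase $m+1$. ∎

**Proof of Lemma 6.** Put $\varepsilon=8L\eta$, $\beta=d/N+3\varepsilon$ and $\zeta=\eta/24$.

*Candidates.* Fix an active schedule $\pi_0$. Call an arm a *candidate* if it occupies at least a quarter of the rounds of $\pi_0$, so there are at most four. We claim that every active $\pi$ satisfies

$$\sum_{j\text{ not a candidate}}W_j(\pi)\le\beta.\tag{10}$$

If arm 1 is a candidate, this follows from (4). Otherwise,

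$$\frac{\mu_1+\mu_2}2-\varepsilon\le\langle\nu_{\pi_0},f\rangle\le\mu_2+\frac{\mu_1-\mu_2}4,$$

so $\mu_1-\mu_2\le4\varepsilon$. Then $\sum_jW_j(\pi)\le\mu_1-\langle\nu_\pi,f\rangle\le3\varepsilon$, which proves (10). Set $\beta_j=1$ for candidates and $\beta_j=\beta$ for the other arms.

*Refinement.* Initially the $2K$ chains are the *open* cells. In each stage, run the list of Lemma 9 for the open cells. For each prefix or suffix $A$, let $\hat f(A)$ be the mean of this stage's samples in $A$, or zero if there are none. Put $r(A)=\sqrt{4L/(1+n(A))}$.

By Hoeffding's inequality, $\hat f(A)$ is within $r(A)$ of a weighted average of $f$ on $A$. Monotonicity gives the confidence interval

$$\hat f(x^+)-r(x^+)\le f(x)\le\hat f(x^-)+r(x^-).\tag{11}$$

For an open cell $I$, define

$$e_I=\max_{x\in I}\big(\hat f(x^-)-r(x^-)-\hat f(x^+)-r(x^+)\big)_+.$$

Then $e_I\le\max_If-\min_If$, and the interval (11) has length at most $e_I+2r(x^-)+2r(x^+)$.

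Let $y_I$ be the sum of $e_{I'}$ over the open cells preceding $I$ in its chain. If $I$ belongs to arm $j$, then $y_I\le\mu_j-f(x)$ for all $x\in I$. If

$$e_I>\zeta(1+y_I/\beta_j),$$

bisect $I$ and make its halves open in the next stage. Otherwise close $I$. Singletons have $e_I=0$, so every cell is closed within $\lceil\log_2N\rceil+1\le2L$ stages.

*Accuracy.* For each pair, use the interval from the stage in which its cell was closed. Under an active $\pi$, the terms $e_I$ contribute at most

$$\zeta\Big(1+\sum_jW_j(\pi)/\beta_j\Big)\le3\zeta=\eta/8,$$

by (10) and $\sum_jW_j(\pi)\le1$. By (5) and Cauchy–Schwarz, the radii contribute at most $2\sqrt{8L/\tau}$ per stage. Since $\tau\ge CL^3/\eta^2$, their total is also at most $\eta/8$.

*Number of runs.* Within a stage, scan one chain in order. Passing a bisected cell multiplies $\beta_j+y$ by more than $1+\zeta/\beta_j$, and this quantity stays in $[\beta_j,\beta_j+1]$. So the chain has at most

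$$\min\big\{N,\ (1+\beta_j/\zeta)\ln(1+1/\beta_j)\big\}$$

bisected cells. The logarithm is $O(L)$. Summing over the chains, each stage has $\tilde O(B(\eta))$ open cells and hence, by Lemma 9, $\tilde O(B(\eta))$ runs. ∎

**Proof of Lemma 7.** Here $f(j,c)=\mu_jg(c)$ for a common curve $g$. Each observation has variance at most its mean.

*First batch.* Run the list of Lemma 9 for all $KN$ singletons, obtaining sample sizes $n^0_x$ and empirical means $\tilde f_x$. Let $\Lambda$ be a large constant times $KNL$; the constant $C$ is chosen afterwards. Call $x$ *heavy* if $n^0_x\tilde f_x\ge\Lambda$, and *light* otherwise.

Bernstein's inequality gives $n_x^0|\tilde f_x-f(x)|=O\big(\sqrt{n_x^0f(x)L}+L\big)$. So heavy pairs have $\tilde f_x/f(x)\in[1/2,2]$. Light pairs have $n_x^0f(x)\le2\Lambda$, and hence confidence intervals of length $O(\sqrt{\Lambda L}/(1+n_x^0))$. By (5), light pairs contribute $O(L\sqrt{KN}/\tau)\le\eta/8$ to the width of any active schedule. If no pair is heavy, we are done. From here on, sums range over heavy pairs.

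*Second batch.* Let $z_{(j,c)}\in\mathbb R^{K+N}$ have ones in coordinates $j$ and $K+c$ and zeros elsewhere. On heavy pairs, $\ln f(x)=z_x^\top\theta$ for some $\theta$. All matrices below are restricted to the span of these $z_x$.

Put $M_q=\sum_x\nu_q(x)\tilde f_xz_xz_x^\top$, and choose a distribution $q$ on active schedules that maximizes $\det M_q$. The maximum is positive, since every heavy pair is visited by an active schedule. The first-order condition (Kiefer and Wolfowitz, 1960) gives $\operatorname{tr}(M_q^{-1}M_\pi)\le K+N$ for every active $\pi$. By Carathéodory's theorem, we may take $q$ to have at most $KN$ atoms.

Let $n=CL(K+N)/\eta^2$. Repeat the first batch, and also run each $\pi$ exactly $\lceil nq_\pi/\tau\rceil$ times. Let $n_x$ and $\hat f_x$ be the sizes and means of these fresh samples. Define

$$\omega_x=n_x\tilde f_x\ge\Lambda,\qquad M=\sum_x\omega_xz_xz_x^\top\succeq nM_q,\qquad\hat\theta=M^{-1}\sum_x\omega_xz_x\ln\hat f_x.$$

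*Error.* The relative errors $\xi_y=\hat f_y/f(y)-1$ satisfy $\omega_y\xi_y^2=O(L)$, and hence $|\xi_y|\le1/2$. Fix a heavy $x$, and put $a_y=z_x^\top M^{-1}z_y$ and $s_x^2=z_x^\top M^{-1}z_x$. Then $\sum_y\omega_ya_y^2=s_x^2\le1/\omega_x\le1/\Lambda$, and

$$z_x^\top\hat\theta-\ln f(x)=\sum_y\omega_ya_y\big(\xi_y+O(\xi_y^2)\big).$$

The linear part is a sum of independent centered terms, one per sample. They are bounded by $2s_x/\sqrt\Lambda$ and have total variance at most $2s_x^2$, so this part is $O(s_x\sqrt L)$. By Cauchy–Schwarz, the remainder is

$$O\Big(L\sum_y|a_y|\Big)=O\big(Ls_x\sqrt{KN/\Lambda}\big)=O(s_x\sqrt L).$$

Since $s_x\sqrt L\le1$, exponentiating gives a confidence interval for $f(x)$ of length $O(\tilde f_xs_x\sqrt L)$. Finally,

$$\sum_x\nu_\pi(x)\tilde f_xs_x\le\sqrt{\operatorname{tr}(M^{-1}M_\pi)}\le\sqrt{(K+N)/n},$$

so heavy pairs contribute at most $\eta/8$. The number of runs is $\tilde O(KN)+n/\tau=\tilde O(KN+1/\eta)$. ∎

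**Summing over phases.** Define the *cost* of a stretch of rounds as $\rho^*$ times its length, minus the sum of its mean rewards. By Lemma 8, $R_T$ is at most $N$ plus the expected total cost.

We account for the last run as if it were completed, which by Lemma 8(i) understates the cost by at most $N$. Outside phase 0 this adds only $O(T)$ rounds, because the previous phase was completed and run lengths grow by a bounded factor.

By Lemma 5, a run costs at most $N+8L\eta\tau=\tilde O(\eta\tau)$. Suppose a phase costs $\tilde O(\Psi(\eta))$, with $\Psi$ non-increasing. For any $0<U\le T$, use this bound for the phases with $\eta\ge U/T$, and charge $\tilde O(U/T)$ per round in the others. This gives

$$R_T=\tilde O\big(\Psi(U/T)+U+N\big).\tag{12}$$

If a choice of $U$ below exceeds $T$, the claimed bound is trivial.

**Upper bound in Theorem 2.** By Lemma 6, a phase costs $\tilde O(B(\eta)(N+1/\eta))$. We may therefore take

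$$\Psi(\eta)=KN+\frac{K+2N+Kd}\eta+\min\Big\{\frac{KN}\eta,\ \frac{Kd}{N\eta^2}\Big\}.$$

For $U=\Gamma_d+\sqrt{(N+Kd)T}$, we have $\Psi(U/T)=O(KN+U)$. Now apply (12). ∎

**Upper bound in Theorem 3.** Each run costs $\tilde O(K+N)$. By Lemma 7, we may take $\Psi(\eta)=(K+N)(KN+1/\eta)$. Apply (12) with $U=\sqrt{(K+N)T}$. ∎

**Upper bound in Theorem 1.** For $d=0$ we modify the algorithm so that most warm-ups are free.

Start with all pulses active. After each phase, discard those whose upper confidence value is below the largest active lower confidence value. By Lemma 1, an optimal pulse exists and survives. Every pulse active in a phase therefore has $\Delta(\pi)\le\eta$.

Use $\tau=\lceil CL^3/\eta^2\rceil$. A run now consists of one warm-up period $j^{N-\ell}i^u$, followed by the fewest whole periods covering $\tau$ rounds. It lasts at most $\tau+4N$ rounds and supplies at least $\tau\nu_\pi(x)$ samples of each pair. The proof of Lemma 6 applies unchanged.

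Sort each stage's list by leader, and suppose the preceding run had the same leader $i$. That run ended with at least $H$ uses of $i$, so each use of $j$ in the warm-up has count at most $N-H\le H$. The $s$th use of $i$ has count at most $\max\{s,\ell\}$. As there is no wear-in, the warm-up earns at least as much as an ordinary period of the pulse.

At most $K$ warm-ups per stage are not of this kind, and each costs at most $2N$. Apart from them, every run costs at most $\eta$ times its length. Since $\eta B(\eta)\le K+1$, a phase costs

$$\tilde O\big(B(\eta)\,\eta\,(\eta^{-2}+N)+KN\big)=\tilde O\Big(\frac K\eta+\min\Big\{\frac N\eta,\frac1{\eta^2}\Big\}+KN\Big).$$

The argument for (12) holds with an extra term $\tilde O(KN)$. Taking $U=\Gamma_0$ completes the proof. ∎

**Proof of Corollary 1.** In all three ranges $T\ge N^2$, so the classical bound gives $R^*=\Omega(N)$. This absorbs the term $-2N$ in the lower bounds. The upper bounds match by the following implications:

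- $T\ge KN^2$ gives $KN\le\sqrt{KT}$.
- $T\ge N^3$ gives $\sqrt{NT}\le T^{2/3}$.
- $T\ge KdN^2$ and $d\le N$ give $\sqrt{KdT}\le\min\{\sqrt{KNT},(Kd/N)^{1/3}T^{2/3}\}$.
- $T\ge K^2N^2(K+N)$ gives $KN(K+N)\le\sqrt{(K+N)T}$. ∎
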